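\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Limit Law for Common Connections\\ in Regularly Varying Graphex Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse exchangeable graphs generated by a regularly varying graphex function are models for scale-free networks. For integrable graphex functions that are separable or satisfy a uniformity condition, Das, Wang and Dai obtained a weak law of large numbers for the number of vertex pairs that lie above a suitably growing threshold and have exactly $k$ common connections. We give a short proof of their theorem. By the Harris--FKG inequality, the variance of this count is at most the variance of a count of paths of length two, and the latter is easy to bound. The proof needs neither the joint distribution of the common connections of two pairs nor the original hypothesis on the four-variate graphex marginal. It gives convergence in mean square, except in one boundary case where any non-degenerate scaling leads to an infinite limit.
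\end{abstract}

\section{Introduction}

Two members of a network who share many neighbors are natural candidates for a future link, and this makes the number of common connections a basic statistic in link prediction \citep{lk}. Its asymptotic behavior has been studied for random intersection graphs by \citet{bk} and for preferential attachment by \citet{dg}. More recently, \citet{dm} have described how its empirical distribution fluctuates when vertices are sampled from a given network.

Graphex processes are exchangeable random graphs that can be sparse; see \citet{cf}, \citet{vr} and \citet{bcch}. \citet{cpr} find their degree distribution when a marginal of the graphex function is regularly varying. \citet{dwd} impose regular variation on the graphex function itself and turn from degrees to common connections. Their main result, Theorem~3.4 in the numbering of the arXiv version, gives the limit in probability of the rescaled number $N$ of vertex pairs that lie above a growing threshold and have exactly $k$ common connections. The difficult part is the variance of $N$. They estimate the joint distribution of the common connections of two pairs, separately for disjoint and for overlapping pairs. This brings in the three- and four-variate graphex marginals, and an additional hypothesis on the latter.

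In this paper we replace that analysis by one observation. Let $S$ be the total number of common connections over the same pairs, so that $S$ counts paths of length two. Although $N$ is not a monotone function of the graph, both $S+N$ and $S-N$ are. Their covariance is therefore non-negative, which says that
\[
\Var N\le \Var S .
\]
The variance of $S$ is controlled by the mean of $S$ and the largest expected degree. Regular variation is then needed only to bound the two lowest marginals, and this takes one short lemma.

The device of comparing covariances by passing from a function $f$ to monotone functions $F\pm f$ is due to C.~M.~Newman; see \citet{n80,n84}. Applying the Harris--FKG inequality first to the edges and then to the vertices is standard for random connection models; see \citet[Section~2.3]{hhlm} and \citet[Lemma~4.1]{fh}. Bounding the variance of a subgraph count through overlapping copies is also standard \citep[Chapter~3]{jlr}. The formula for the mean of $N$ is that of \citet{dwd}, and our use of Potter's bounds follows theirs, which builds on \citet{dhr}. What we add is the reduction from $N$ to $S$. No result of \citet{dwd} is assumed.

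Section~\ref{sec:model} describes the model and bounds its marginals. Section~\ref{sec:cc} proves the variance comparison and deduces the limit theorem. Section~\ref{sec:conc} concludes.

\section{Graphex processes and regular variation}\label{sec:model}

This section fixes the model and the two classes of graphex functions, and proves the only analytic estimate that we need.

\subsection{The random graph model}

\begin{defn}
A \emph{graphex function} is a symmetric measurable map $W:\R_+^2\to[0,1]$ whose integral $\overline W$ over $\R_+^2=[0,\infty)^2$ is positive and finite.
\end{defn}

We identify each vertex with its latent value. For $t>0$, the vertices of $\cG_t$ are thus the points of a Poisson process $\Pi_t$ of rate $t$ on $\R_+$. Given $\Pi_t$, each two distinct vertices $x,y$ are joined with probability $W(x,y)$, independently of all other pairs, and we then write $x\sim y$. The usual construction also allows loops and discards isolated vertices. Neither affects the counts below, so we need no conditions on the diagonal of $W$. The univariate and bivariate marginals are
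\[
\mu_1(x)=\int_0^\infty W(x,z)\,\diff z,
\qquad
\mu_2(x,y)=\int_0^\infty W(x,z)W(y,z)\,\diff z .
\]

\subsection{Regularly varying graphex functions}

For a measurable, eventually positive function $g$, write $g\in\RV_{-\alpha}$ if $g(sr)/g(s)\to r^{-\alpha}$ as $s\to\infty$ for each $r>0$. In that case $s^a g(s)$ tends to $0$ if $a<\alpha$ and to $\infty$ if $a>\alpha$. Moreover, for $a<\alpha$ and $r_0>0$, Potter's bounds \citep[Theorem~1.5.6]{bgt} give
\begin{equation}\label{eq:potter}
g(sr)\le K g(s)\,r^{-a}\qquad\text{for all } r\ge r_0,\ s\ge s_0 .
\end{equation}
Here and below, $K$ and $s_0$ are finite constants that may change from line to line and depend only on the fixed functions and parameters.

We consider the two classes of \citet{dwd}.
\begin{enumerate}[(i)]
\item \emph{Non-separable case.} There are $h\in\RV_{-\alpha}$ and $\omega:\R_+^2\setminus\{\mathbf 0\}\to(0,\infty)$ such that
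\[
\lim_{s\to\infty}\frac{W(sx,sy)}{h(s)}=\omega(x,y),\qquad (x,y)\in\R_+^2\setminus\{\mathbf 0\},
\]
and the convergence is uniform on $\{(x,y)\in\R_+^2:\|(x,y)\|=1\}$ for some norm $\|\cdot\|$.
\item \emph{Separable case.} $W(x,y)=U(x)U(y)$, where $U:\R_+\to[0,1]$ and $U\in\RV_{-\alpha}$.
\end{enumerate}
Put $\rho=\alpha-\frac12$ in case (i) and $\rho=\alpha$ in case (ii).

\subsection{Bounds for the graphex marginals}

\begin{lemma}\label{lem:marg}
Let $W$ be a graphex function satisfying (i) or (ii).
\begin{enumerate}[(a)]
\item We have $\alpha\ge2$ in case (i) and $\alpha\ge1$ in case (ii). Hence $\rho\ge1$, with equality only in case (ii) with $\alpha=1$.
\item The marginal $\mu_1$ is bounded.
\item For every $\epsilon>0$ and $0<\beta<\rho$,
\[
\mu_2(su,sv)\le K\mu_2(s,s)\,(uv)^{-\beta}\qquad\text{for all } u,v\ge\epsilon,\ s\ge s_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), $\overline W=(\int U)^2$ is finite, so $\alpha\ge1$ and $\mu_1\le\int U$. Since $\mu_2(x,y)=U(x)U(y)\int U^2$, part (c) follows from \eqref{eq:potter}.

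In case (i), a change of variables and Fatou's lemma give
\begin{equation}\label{eq:fatou}
\liminf_{s\to\infty}\frac{\overline W}{s^2h(s)}\ge\iint\omega>0,
\qquad
\liminf_{s\to\infty}\frac{\mu_2(s,s)}{s\,h(s)^2}\ge\int_0^\infty\omega(1,w)^2\,\diff w>0 .
\end{equation}
The first of these shows that $h(s)=O(s^{-2})$, which proves (a).

On the unit sphere, $\omega$ is a uniform limit of bounded functions and so is bounded. Hence $W(x,y)\le K h(\|(x,y)\|)$ whenever $\|(x,y)\|\ge s_0$. As $\|(x,y)\|$ is comparable to $x\vee y$ and $W\le1$, we get $W(x,y)\le K(1+y)^{-2}$ everywhere, which proves (b).

The same bound on $W$, combined with \eqref{eq:potter} for $a=\beta+\frac12<\alpha$, gives $W(su,sw)\le Kh(s)(u\vee w)^{-\beta-1/2}$ for $u\ge\epsilon$, $w\ge0$ and $s\ge s_0$. Therefore
\[
\mu_2(su,su)=s\int_0^\infty W(su,sw)^2\,\diff w
\le K s\,h(s)^2u^{-2\beta}\le K\mu_2(s,s)\,u^{-2\beta},
\]
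where the last step uses \eqref{eq:fatou}. Now (c) follows from the Cauchy--Schwarz inequality $\mu_2(x,y)^2\le\mu_2(x,x)\mu_2(y,y)$.
\end{proof}

\section{Counting common connections}\label{sec:cc}

For distinct vertices $x,y$ of $\cG_t$, the number of common connections is
\[
C(x,y)=\#\{z\in\Pi_t\setminus\{x,y\}: x\sim z\sim y\}.
\]
We first study the number of pairs with $C(x,y)=k$ for fixed $t$, and then let $t\to\infty$.

\subsection{Mean and variance in $\cG_t$}

We use two classical tools. The first is the Slivnyak--Mecke formula \citep[Theorem~4.4]{lp}: for $m\ge1$ and measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\substack{x_1,\dots,x_m\in\Pi_t\\ \text{distinct}}} f(x_1,\dots,x_m;\Pi_t)
=t^m\int_{\R_+^m}\E f\bigl(x_1,\dots,x_m;\Pi_t\cup\{x_1,\dots,x_m\}\bigr)\,\diff\mathbf{x}.
\end{equation}
The second is the Harris--FKG inequality; see \citet{harris} and, for Poisson processes, \citet[Theorem~20.4]{lp}.

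\begin{theorem}\label{thm:harris}
Let $X$ be a finite vector of independent Bernoulli variables, ordered coordinatewise, or a homogeneous Poisson process on an interval, ordered by inclusion. If $f$ and $g$ are non-decreasing measurable functions and $f(X)$, $g(X)$ are square integrable, then $\E[f(X)g(X)]\ge\E f(X)\,\E g(X)$.
\end{theorem}

Let $W$ be any graphex function with $D:=\sup_x\mu_1(x)<\infty$. Fix $t>0$, an integer $k\ge1$ and a Borel set $A\subset\R_+$, and put
\[
N=\sum_{x\ne y}\ind{C(x,y)=k},\qquad S=\sum_{x\ne y}C(x,y),
\]
where both sums run over ordered pairs of distinct points of $\Pi_t\cap A$.

If two points $x,y$ are added to $\Pi_t$, each $z\in\Pi_t$ is joined to both of them with probability $W(x,z)W(y,z)$, independently over $z$. By Poisson thinning, $C(x,y)$ is then Poisson with mean $t\mu_2(x,y)$. Writing $p_k(r)=r^ke^{-r}/k!$, we obtain from \eqref{eq:mecke} that
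\begin{equation}\label{eq:means}
\E N=t^2\iint_{A^2}p_k\bigl(t\mu_2(x,y)\bigr)\,\diff x\,\diff y,
\qquad
\E S=t^3\iint_{A^2}\mu_2(x,y)\,\diff x\,\diff y .
\end{equation}
In particular, $\E S\le t^3\int\mu_1^2\le t^3D\overline W<\infty$.

\begin{prop}\label{prop:var}
If $W$ is a graphex function with $D=\sup_x\mu_1(x)<\infty$, then for all $t$, $k$ and $A$ as above,
\[
\Var N\le\Var S\le 9(1+Dt)^2\,\E S .
\]
\end{prop}

\begin{proof}
\emph{The variance of $S$.} Call an ordered triple $(x,z,y)$ of distinct vertices a \emph{wedge} if $x,y\in A$ and $x\sim z\sim y$. Then $S$ counts wedges and $S^2$ counts ordered pairs of wedges. By \eqref{eq:mecke}, the vertex-disjoint pairs contribute exactly $(\E S)^2$ to $\E S^2$.

In any other pair, the second wedge has $j\in\{0,1,2\}$ new vertices, meaning vertices outside the first. For these values of $j$ there are $6$, $18$ and $9$ ways, respectively, to match $3-j$ positions of the second triple with positions of the first. Fix one such matching. Since a wedge is connected, its new vertices can be listed so that each is attached by one of its edges to the first wedge or to an earlier new vertex. Keep these $j$ edges and drop every other requirement on the second wedge. Now apply \eqref{eq:mecke} and integrate out the new vertices in reverse order. Each gives a factor of at most $Dt$, and what remains is $\E S$. Hence
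\[
\Var S\le(6+18Dt+9D^2t^2)\,\E S\le9(1+Dt)^2\,\E S .
\]

\emph{The comparison.} Since $k\ge1$, both functions $c\mapsto c\pm\ind{c=k}$ are non-negative and non-decreasing on $\{0,1,2,\dots\}$. Therefore
\[
F_\pm:=S\pm N=\sum_{x\ne y}\bigl(C(x,y)\pm\ind{C(x,y)=k}\bigr)
\]
cannot decrease when vertices or edges are added to the graph.

Let $F_\pm^L$ be the same quantities computed in the finite subgraph induced on $\Pi_t\cap[0,L]$. They lie between $0$ and $2S$, so they are square integrable. Given $\Pi_t$, they are non-decreasing functions of finitely many independent edge indicators. Their conditional means are in turn non-decreasing functions of $\Pi_t$, because the random graph on a smaller vertex set can be realized as an induced subgraph of the random graph on a larger one. Applying Theorem~\ref{thm:harris} to the edges and then to the vertices gives
\[
\E\bigl[F_+^LF_-^L\bigr]\ge
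\E\Bigl[\E[F_+^L\mid\Pi_t]\;\E[F_-^L\mid\Pi_t]\Bigr]\ge\E F_+^L\,\E F_-^L .
\]
Let $L\to\infty$. By monotone convergence, $\E[S^2-N^2]\ge(\E S)^2-(\E N)^2$, that is, $\Var N\le\Var S$.
\end{proof}

\subsection{The limit as $t\to\infty$}

\begin{defn}
Given a positive scaling function $b$, $\epsilon>0$ and $k\ge1$, let $N_t^\epsilon(k)$ be the number of ordered pairs of distinct vertices $x,y>\epsilon b(t)$ of $\cG_t$ with $C(x,y)=k$.
\end{defn}

\begin{theorem}\label{thm:main}
Let $W$ be a graphex function satisfying (i) or (ii), and fix $\epsilon>0$ and an integer $k\ge1$. Suppose that, as $t\to\infty$, we have $b(t)\to\infty$ and
\[
\lambda_t(u,v):=t\mu_2\bigl(b(t)u,b(t)v\bigr)\longrightarrow\lambda(u,v)<\infty,\qquad u,v>0 .
\]
In the boundary case, namely case (ii) with $\alpha=k=1$, suppose also that $\lambda\not\equiv0$. Then
\begin{equation}\label{eq:limit}
\frac{N_t^\epsilon(k)}{(tb(t))^2}\convp
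\frac1{k!}\int_\epsilon^\infty\!\!\int_\epsilon^\infty\lambda(u,v)^ke^{-\lambda(u,v)}\,\diff u\,\diff v .
\end{equation}
In the boundary case the limit is $+\infty$. In all other cases it is finite, and the convergence also holds in $L^2$.
\end{theorem}

\begin{proof}
Write $b=b(t)$, and let $Y_t$ and $I$ be the left and right sides of \eqref{eq:limit}. We show that $\E Y_t\to I$ and $\Var Y_t\to0$. This gives convergence in $L^2$ when $I<\infty$, and by Chebyshev's inequality it gives \eqref{eq:limit} also when $I=\infty$.

By Lemma~\ref{lem:marg}(b), the previous subsection applies with $A=(\epsilon b,\infty)$, for which $N=N_t^\epsilon(k)$. After a change of variables, \eqref{eq:means} reads
\begin{equation}\label{eq:scaled}
\E Y_t=\iint_{(\epsilon,\infty)^2}p_k(\lambda_t),
\qquad
\E S=(tb)^2\iint_{(\epsilon,\infty)^2}\lambda_t .
\end{equation}
Since $\lambda_t(1,1)$ converges, Lemma~\ref{lem:marg}(c) shows that for each $\beta\in(0,\rho)$ and all large $t$,
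\begin{equation}\label{eq:dom}
\lambda_t(u,v)\le K(uv)^{-\beta},\qquad u,v\ge\epsilon .
\end{equation}

\emph{The mean.} Outside the boundary case we have $k\rho>1$, by Lemma~\ref{lem:marg}(a). Choose $\beta\in(1/k,\rho)$. Then $p_k(\lambda_t)\le\lambda_t^k\le K(uv)^{-k\beta}$, which is integrable on $(\epsilon,\infty)^2$. Dominated convergence gives $\E Y_t\to I<\infty$. In the boundary case, $\lambda_t(u,v)=\lambda_t(1,1)U(bu)U(bv)/U(b)^2$, so $\lambda(u,v)=\lambda(1,1)/(uv)$ with $\lambda(1,1)>0$. Thus $I=\infty$, and $\E Y_t\to\infty$ by Fatou's lemma.

\emph{The variance.} For $t\ge1$, Proposition~\ref{prop:var} gives
\[
\Var Y_t\le \frac{K\,\E S}{t^2b^4}.
\]
If $\rho>1$, then \eqref{eq:scaled} and \eqref{eq:dom} with $\beta\in(1,\rho)$ give $\E S=O(t^2b^2)$, so $\Var Y_t=O(b^{-2})$. If $\rho=1$, we are in case (ii) with $\alpha=1$. Then $tU(b)^2=\lambda_t(1,1)/\int U^2=O(1)$ and $U(b)\ge b^{-3/2}$ for large $t$, so $t=O(b^3)$. Since $\E S\le t^3D\overline W$, we get $\Var Y_t=O(t/b^4)=O(b^{-1})$.
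\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3.4 of \citet{dwd}. That theorem assumes that $b$ is regularly varying with positive index, of which we use only $b(t)\to\infty$. It also assumes that, for some $q>1/2$,
\[
\int_0^\infty\prod_{i=1}^4W(x_i,z)\,\diff z\le K\bigl(\mu_2(x_1,x_2)\,\mu_2(x_3,x_4)\bigr)^q ,
\]
which we do not use. Its separable case is stated for $\alpha>0$, but graphex functions are integrable there as well, so $\alpha<1$ cannot occur by Lemma~\ref{lem:marg}(a). Finally, limit functions in that paper are positive by definition, and the scaling functions chosen there give $\lambda>0$. Our condition in the boundary case is therefore satisfied.
\end{remark}

\begin{remark}
The condition $\lambda\not\equiv0$ cannot be removed in the boundary case. Take
\[
U(x)=\frac{1}{(x+e)\log^2(x+e)},\qquad b(t)=\frac{\sqrt t}{(\log t)^{3/2}} .
\]
On $(\epsilon,\infty)^2$ we have $\lambda_t\le\lambda_t(\epsilon,\epsilon)=O(1/\log t)$, so $\lambda\equiv0$ and $I=0$. For $k=1$, however, \eqref{eq:scaled} gives
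\[
\E Y_t\sim\iint_{(\epsilon,\infty)^2}\lambda_t=\frac{t\int U^2}{b^2\log^2(\epsilon b+e)}\longrightarrow\infty .
\]
The variance estimate did not use $\lambda\not\equiv0$, so $Y_t\to\infty$ in probability.
\end{remark}

\section{Conclusion}\label{sec:conc}

The limit law of \citet{dwd} follows from the formula for the mean, Potter's bounds, and a comparison with the number of wedges. The comparison does not involve regular variation. It holds at every $t$ for any graphex function with bounded $\mu_1$, and its proof is unchanged if $\ind{c=k}$ is replaced by any function $f(c)$ with $f(0)=0$ and $|f(c+1)-f(c)|\le1$.

We have kept $k$ and $\epsilon$ fixed throughout. The exact tail rate of the distribution of common connections as $k$ grows, which \citet{dwd} leave open, is a separate question and is not addressed here.

\end{document}
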